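\documentclass{elsart}
\usepackage{amsmath,amssymb}

\begin{document}
\begin{frontmatter}
\title{Identifiability in Genetic Linkage Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We recover $k$-locus disease models from the identity-by-descent sharing of
affected siblings, assuming Hardy-Weinberg and linkage equilibrium. If each
disease locus has two alleles, of frequency different from $1/2$, then sibships
of sizes two, three and four determine these frequencies and all $3^k$ relative
risks by explicit formulas. This holds for every $k$ and every mode of
interaction, and four cannot be replaced by three. For $k\geq 2$ unlinked loci
and general penetrances, trios alone suffice, even with unknown recombination
fractions below $1/2$. For general models with $m$ alleles at each of
sufficiently many loci, the sibship size needed for recovery up to finitely many
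choices is $\log_2 m+O(1)$, and $4\log_2 m+O(1)$ siblings give uniqueness.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Relatives with the same hereditary disease tend to have inherited the same
stretches of chromosome around the genes that cause it. \emph{Genetic linkage
analysis} uses this excess of sharing to locate the genes. One then wants to know
how they act: how common is each allele, and how does the risk depend on the
combination of alleles that a person carries? We ask how much of this can be
read off from the linkage data. These data are coarse. They record which siblings
received the same parental copy of a gene, that is, which share it
\emph{identical by descent} (IBD). They never record which allele that copy carries.

Hallgr\'{\i}msd\'ottir and Sturmfels \cite{hs} placed this subject in algebraic
statistics. Their $k$-locus model has $k$ allele frequencies $p_j$ and $3^k$
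\emph{penetrances} $f_{i_1\cdots i_k}$, and it maps these to the IBD distribution
of an affected sibling pair. They compute equations for the image when $f$ is
fixed, and they raise the question of estimating $p$ and $f$. They also observe
that, already for $k=1$, the pair distribution cannot identify $p$, $f$ and the
recombination fraction. The obstruction is classical: pairs see only the variance
components of $f$ \cite{james,kempthorne,suarez}. The pair distributions of many
two-locus models are studied in \cite{li}.

Larger sibships carry more information. Affected trios at one locus are treated
by Whittemore and Tu \cite{wt} and by Knapp \cite{knapp}. Estimating $p$ and $f$
from linkage data is known as \emph{MOD score analysis} \cite{clerget,risch}.
The work closest to ours is that of Strauch \cite{strauch} and of Brugger,
Rospleszcz and Strauch \cite{brugger}, who examine how well one-locus parameters
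can be estimated from various small pedigrees. We know of no earlier
identifiability theorem for unrestricted interactions among $k\geq2$ loci. One
might expect that an interaction of $k$ genes can be resolved only by families
whose size grows with $k$. Our main result is that four affected siblings are
enough, for two-allele loci whose allele frequencies are not exactly $1/2$.

The plan of the paper is as follows. Section~\ref{model} derives the model for
$n$ siblings. As in \cite{hs}, we assume Hardy-Weinberg and linkage equilibrium,
and that siblings are affected independently given their genotypes at the $k$
loci. Recovery always means recovery up to the names of the alleles and a common
factor in the penetrances. Section~\ref{four} proves the main result, with
inversion formulas that use sibships of sizes two, three and four. No genericity
is required of the penetrances. We also show that neither the number four nor the
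condition on the frequencies can be improved.

In Section~\ref{markers} the sharing is observed only at linked markers. For
general two-allele models with $k\geq2$ unlinked loci, trios then determine both
the model and the recombination fractions. Section~\ref{many} treats general
models with $m$ alleles per locus. When there are sufficiently many loci, the
sibship size needed for recovery up to finitely many choices is $\log_2m+O(1)$.
We prove uniqueness for $4\log_2m+O(1)$ siblings. In Section~\ref{stat} we return
to two alleles, at $k\geq2$ unlinked loci with frequencies bounded away from $0$,
$1/2$ and $1$. There the minimax rate for estimating the relative risks from $N$
families is $N^{-1/8}$.

\section{Derivation of the Sibship Model}
\label{model}

Fix $k$ autosomal loci, each with $m$ alleles. A \emph{genotype} consists of one
unordered pair of alleles at each locus. A \emph{model} $(\mu,f)$ consists of
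positive allele frequencies $\mu_j(a)$, summing to one at each locus $j$, and a
nonnegative function $f\not\equiv0$ on genotypes. The penetrance $f(g)$ is the
probability that a person of genotype $g$ is affected. Only ratios of penetrances
will matter, so we allow values larger than one. A locus on which $f$ depends is a
\emph{disease locus}. Our list must contain all genes that influence the disease,
but it may contain other loci too.

A \emph{channel} is a pair consisting of a locus and a parent. Let $C$ be the set
of the $2k$ channels. A quantity attached to a locus is also attached to its two
channels, so that we may write $\mu_c$. In channel $c$ the parent carries two
alleles $x_c$ and $y_c$. We assume that these $4k$ alleles are independent. Thus
the \emph{parental type} $\omega=(x,y)$ has probability
$$ \mu(\omega)\,=\,\prod_{c\in C}\mu_c(x_c)\,\mu_c(y_c). $$
The \emph{inheritance vector} of a child is a subset $\sigma\subseteq C$. The child
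receives $y_c$ for $c\in\sigma$, and $x_c$ for $c\notin\sigma$. Let
$X_\sigma(\omega)$ be the penetrance of this child. For instance,
$X_\emptyset=f(x)$ and $X_C=f(y)$. These numbers form a vector $X(\omega)$ of
length $4^k$. For a polynomial $P$ in the unknowns $X_\sigma$ we set
$$ \langle P\rangle\,=\,\sum_\omega\mu(\omega)\,P(X(\omega)). $$

Consider $n$ siblings with inheritance vectors $\sigma_1,\ldots,\sigma_n$, which are
independent of $\omega$. Their \emph{IBD configuration} $\nu$ lists, for each locus
and each pair of siblings, the number $0$, $1$ or $2$ of copies that the pair
shares. Let $z_{null}(\nu)$ be its probability when phenotypes are ignored. This
depends only on the positions of the loci, and we take it to be known and
positive. Linked loci are allowed unless we say otherwise. The \emph{model
coordinates} are
$$ z^{(n)}(\nu)\,=\,Pr(\,\hbox{the IBD configuration is $\nu$}\,\mid\,
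\hbox{all $n$ siblings are affected}\,). $$
We assume that the siblings are affected independently, given their genotypes.
For $m=n=2$ and unlinked loci, this is the model of \cite{hs}.

\begin{prop}\label{moments}
If $\sigma_1,\ldots,\sigma_n$ have IBD configuration $\nu$, then
$$ z^{(n)}(\nu)\,=\,z_{null}(\nu)\cdot
\langle X_{\sigma_1}\cdots X_{\sigma_n}\rangle\,/\,Z_n, $$
where $Z_n>0$ does not depend on $\nu$. Hence knowing $z^{(n)}$ is the same as
knowing $\langle P\rangle$ for all forms $P$ of degree $n$, up to one positive factor.
\end{prop}

\noindent{\sl Proof. }
The bracket is the probability that all siblings are affected, given their
inheritance vectors. By Bayes' rule it suffices to show that it depends only on
$\nu$. At one locus the $\sigma_i$ give $n$ vertices of a square, and $\nu$ lists
their Hamming distances. These determine the vertices up to a symmetry of the
square. The symmetries are generated by exchanging the two alleles of a parent,
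and exchanging the two parents, at that locus. These operations preserve
$\mu(\omega)$, and hence the bracket. \qed

\smallskip
At one locus, each parent splits the siblings into at most two groups, in one of
$2^{n-1}$ ways. A configuration is an unordered pair of such splittings. So
$z^{(n)}$ has $d_n^{\,k}$ coordinates, where
\begin{equation}\label{count}
d_n\,=\,\binom{2^{n-1}+1}{2},\qquad d_2=3,\quad d_3=10,\quad d_4=36.
\end{equation}

Three operations on a model leave every $z^{(n)}$ unchanged: multiplying $f$ by a
positive constant, renaming alleles, and changing frequencies at loci that are
not disease loci. Models related by these operations are \emph{equivalent}. We say
that some data \emph{determine} a model if every model with the same $k$, the same
$m$ and the same data is equivalent to it. The constant factor can be supplied by
the \emph{prevalence} $\langle X_\emptyset\rangle$ of the disease. The word
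\emph{general} means outside a proper algebraic subset.

\section{Four Siblings Suffice}
\label{four}

Let $m=2$. We call the alleles $0$ and $1$, named so that allele $1$ has frequency
$p_j\leq1/2$ at locus $j$, and we put $q_j=1-p_j$. We scale $f$ so that
$\langle X_\emptyset\rangle=1$. Its $3^k$ values are then the \emph{relative risks}. Set
$$ \xi_c=\frac{x_c-p_c}{\sqrt{p_cq_c}},\qquad
\eta_c=\frac{y_c-p_c}{\sqrt{p_cq_c}},\qquad
\gamma_c=\frac{q_c-p_c}{\sqrt{p_cq_c}}. $$
The variables $\xi_c,\eta_c$ are independent, with mean $0$ and variance $1$, and
\begin{equation}\label{skew}
\xi_c^2\,=\,1+\gamma_c\,\xi_c,\qquad\quad \gamma_c^2\,=\,\frac{1}{p_cq_c}-4.
\end{equation}
For $S\subseteq C$ write $\xi_S=\prod_{c\in S}\xi_c$ and
$\gamma_S=\prod_{c\in S}\gamma_c$. The $\xi_S$ form an orthonormal basis of the
functions of $x$, so there is a unique expansion
$$ f(x)\,=\,\sum_{S\subseteq C}a_S\,\xi_S,\qquad a_\emptyset=1. $$
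We introduce the quantities
$$ I_S\,=\,\sum_{T\supseteq S}a_T^2\qquad\hbox{and}\qquad
t_S\,=\,\sum_{T\subseteq S}2^{|S\setminus T|}\,\gamma_T\,a_T, $$
and we abbreviate the index $\{c\}$ by $c$. Note that $I_c>0$ if and only if $c$
belongs to a disease locus. M\"obius inversion gives
\begin{equation}\label{moebius}
a_S^2=\sum_{T\supseteq S}(-1)^{|T\setminus S|}I_T,\qquad\quad
\gamma_S\,a_S=\sum_{T\subseteq S}(-2)^{|S\setminus T|}\,t_T.
\end{equation}

We shall extract $I_S$ and $t_S$ from the data by means of the linear forms
$$ D_S=\sum_{\sigma\subseteq S}(-1)^{|\sigma|}X_\sigma\qquad\hbox{and}\qquad
\bar D_S=\sum_{\sigma\subseteq S}(-1)^{|\sigma|}X_{\sigma\cup(C\setminus S)}. $$
Both take differences in the channels of $S$. In the other channels, the first
uses the alleles $x$ and the second uses the alleles $y$.

\begin{lem}\label{identities}
For every $S\subseteq C$ we have
\begin{align}
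\langle\,\bar D_S^2\,\rangle &\,=\,2^{|S|}\,I_S, \label{two}\\
\langle\,X_\emptyset\,\bar D_S^2\,\rangle &\,=\,t_S\,I_S, \label{three}\\
\langle\,D_S^2\,\bar D_S^2\,\rangle &\,=\,I_S^2\,\prod_{c\in S}\frac{2}{p_cq_c}.
\label{fourth}
\end{align}
\end{lem}

\noindent{\sl Proof. }
Let $\partial_Sf=\sum_{T\supseteq S}a_T\,\xi_{T\setminus S}$. This function involves
only channels outside $S$, and its square has mean $I_S$. Taking differences one
channel at a time, we find
$$ D_S=\Delta_S\cdot\partial_Sf(x),\qquad \bar D_S=\Delta_S\cdot\partial_Sf(y),
\qquad\hbox{where }\ \Delta_S=\prod_{c\in S}(\xi_c-\eta_c). $$
The three factors $\Delta_S$, $\partial_Sf(x)$ and $\partial_Sf(y)$ are independent.
The variable $(\xi_c-\eta_c)^2$ equals $1/(p_cq_c)$ with probability $2p_cq_c$, and
it is zero otherwise. This proves (\ref{two}) and (\ref{fourth}).

Next, $\partial_Sf(y)$ is independent of $f(x)\Delta_S^2$. So the left side of
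(\ref{three}) is $I_S$ times the mean of $f(x)\Delta_S^2$. By (\ref{skew}), the
average of $\Delta_S^2$ over $y$ is
$$ \prod_{c\in S}(\xi_c^2+1)\,=\,\prod_{c\in S}(2+\gamma_c\xi_c)\,=\,
\sum_{T\subseteq S}2^{|S\setminus T|}\,\gamma_T\,\xi_T. $$
The inner product of this function with $f$ is $t_S$. \qed

\smallskip
The basis $\xi_S$ is standard \cite[Chapter 8]{odonnell}, and (\ref{two}) is a
known identity from the analysis of variance \cite{liuowen}. The key step is
(\ref{three}). Two siblings certify that the parents are heterozygous in the
channels of $S$, and the third reports the mean risk in such families. That report
is \emph{linear} in $f$. It is lost only if $I_S=0$, and then $a_S$ is already
known to vanish.

\begin{thm}\label{main}
Let $m=2$ and let $k$ be arbitrary. Every model with $p_j\neq1/2$ at each disease
locus is determined by $z^{(2)}$, $z^{(3)}$ and $z^{(4)}$. If, in addition, each
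disease locus has a nonzero additive effect $a_c$, then the model is determined
by $z^{(2)}$ and $z^{(3)}$. The additional condition holds whenever $f$ is
monotone at each locus.
\end{thm}

\noindent{\sl Proof. }
We first remove the unknown factors in Proposition~\ref{moments}. Since $X_\emptyset$
and $X_C$ are independent, and $\langle X_C^2\rangle=I_\emptyset\geq1$, we have
\begin{equation}\label{normalize}
\langle X_\emptyset X_C\rangle=1,\qquad
\langle X_\emptyset X_C^2\rangle=I_\emptyset,\qquad
\langle X_\emptyset^2X_C^2\rangle=I_\emptyset^2.
\end{equation}
The first equation fixes the factor in degree two. This gives $I_\emptyset$, and the
other equations then fix the factors in degrees three and four.

From (\ref{two}) and (\ref{moebius}) we get all $I_S$ and all $a_S^2$. In particular,
we learn which loci are disease loci. At each of them, (\ref{fourth}) gives
\begin{equation}\label{freq}
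p_cq_c\,=\,\frac{\langle\bar D_c^2\rangle^2}{2\,\langle D_c^2\,\bar D_c^2\rangle},
\end{equation}
and hence $p_c$ and $\gamma_c$. Now let $S\subseteq C$. If $I_S=0$ then $a_S=0$. If
$I_S>0$ then $I_T\geq I_S>0$ for all $T\subseteq S$. All channels in $S$ therefore
belong to disease loci, and $\gamma_S$ is known and nonzero. Combining
(\ref{moebius}), (\ref{two}) and (\ref{three}), we obtain
\begin{equation}\label{coeff}
a_S\,=\,\frac{2^{|S|}}{\gamma_S}\,\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,
\frac{\langle X_\emptyset\,\bar D_T^2\rangle}{\langle\bar D_T^2\rangle}.
\end{equation}
This recovers $f$. Any second model with the same data has the same disease loci
and, by (\ref{freq}), the same frequencies there. So (\ref{coeff}) applies to it as
well, and the two models are equivalent.

Sibships of size four were used only in (\ref{freq}). If $a_c\neq0$, then pairs give
$a_c^2$ and trios give $\gamma_ca_c=t_c-2$. Hence $\gamma_c^2=(t_c-2)^2/a_c^2$, and
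(\ref{skew}) yields $p_c$. Finally, if $f$ is monotone at a disease locus, then
$\partial_cf$ has constant sign and is not identically zero. Its mean $a_c$ is
therefore nonzero. \qed

\smallskip
As an example, take the recessive one-locus model with $p=1/5$. Its pair
distribution is $(1,10,25)/36$, a point on the Hardy-Weinberg curve of \cite{hs}.
For either channel $c$, the three moments in Lemma~\ref{identities} are $40$, $100$
and $5000$. Formula (\ref{freq}) returns $pq=4/25$, so $p=1/5$ and $\gamma=3/2$.
Formula (\ref{coeff}) returns $a_c=\frac43\,(\frac{100}{40}-1)=2$. This agrees with
$f=(1+2\xi_c)(1+2\xi_{c'})$, where $c'$ is the other channel.

The hypotheses of Theorem~\ref{main} are needed.

\begin{prop}\label{sharp}
Let $m=2$.
\begin{enumerate}
\item[(a)] No model with $f$ positive and nonconstant is determined by $z^{(2)}$.
\item[(b)] For each $k\geq2$ there are models with all $p_j\neq1/2$ which are not
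determined by $z^{(2)}$ and $z^{(3)}$.
\item[(c)] For each $k$ there are two inequivalent monotone models, with all
$p_j=1/2$, which have the same $z^{(n)}$ for every $n\leq2k$.
\end{enumerate}
\end{prop}

\noindent{\sl Proof. }
(a) The moment $\langle X_\sigma X_{\sigma'}\rangle$ is the sum of the $a_S^2$ over
all sets $S$ on which $\sigma$ and $\sigma'$ agree. We may therefore vary $p$
slightly while keeping all $a_S$ fixed.

(b) Let $A_j$ be the sum of the two $\xi_c$ at locus $j$. For small $\varepsilon>0$ put
\begin{equation}\label{example}
f\,=\,1+\varepsilon A_1A_2.
\end{equation}
The mean of $A_j$ for one sibling is zero. The mean of its product over two
siblings is their IBD sharing at locus $j$. For three siblings it is $\gamma_j$
times the number of parents who gave the same copy to all three. Hence $z^{(2)}$
and $z^{(3)}$ depend on $p$ only through $\gamma_1\gamma_2$. They are constant along
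curves of inequivalent models.

(c) Take $f=1+\varepsilon\,(\sum_c\xi_c\pm\xi_C)$. The $\xi_c$ and $\eta_c$ are now
uniform random signs, and both functions are nondecreasing. Renaming the alleles
at a locus changes two signs and fixes $\xi_C$, so the models are inequivalent.
Expand $X_{\sigma_1}\cdots X_{\sigma_n}$. A term has nonzero mean only if each channel
contributes an even number of signs. If a term has an odd number of factors of the
form $\pm\xi_C$, then it needs a linear factor for each of the $2k$ channels. So
the choice of sign is invisible when $n\leq2k$. \qed

\smallskip
At frequency $1/2$, identifiability can even fail for all $n$. Renaming the
mother's alleles alone shows that the one-locus models $f=(1,0,1)$ and $f=(0,1,0)$
with $p=1/2$ give the same distribution to the vector $X$.

\section{Trios and Recombination Fractions}
\label{markers}

We keep $m=2$, and we now suppose that the loci are unlinked and that sharing is
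observed only at one marker near each locus. Let $\theta_j\in[0,1/2]$ be the unknown
recombination fraction between locus $j$ and its marker. In each channel $c$, and
independently for each child, the copies inherited at the locus and at the marker
differ with probability $\theta_c$. Proposition~\ref{moments} remains true if
$X_\sigma$ denotes the expected penetrance of a child whose inheritance vector at
the markers is $\sigma$.

It is convenient to code the alleles by $\pm1$ and to write
$f=\sum_Sb_S\prod_{c\in S}x_c$. The coefficient $b_S$ depends only on the vector
$s\in\{0,1,2\}^k$ that counts the channels of $S$ at each locus, and we also denote
it by $b_s$. The $b_s$ are linear coordinates on the space of penetrances. Put
$$ u_c=\frac{x_c+y_c}{2},\qquad v_c=\frac{x_c-y_c}{2},\qquad
\rho_c=1-2\theta_c,\qquad \beta_c=p_c-q_c. $$
Then $u_cv_c=0$, and both $u_c$ and $u_c^3$ have mean $\beta_c$. The variable $v_c^2$
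takes the values $0$ and $1$, and it has mean $h_c=(1-\beta_c^2)/2$. The expected
allele of the child is $u_c-\rho_cv_c$ if $c\in\sigma$, and $u_c+\rho_cv_c$
otherwise. Recombination is diagonalized by the Fourier transform on inheritance
vectors \cite{kl}. In our notation,
\begin{equation}\label{walsh}
W_S\,:=\,4^{-k}\sum_{\sigma\subseteq C}(-1)^{|\sigma\cap S|}X_\sigma\,=\,
\prod_{c\in S}\rho_cv_c\cdot\sum_{T\supseteq S}b_T\prod_{c\in T\setminus S}u_c.
\end{equation}

\begin{thm}\label{trios}
Consider $k\geq2$ unlinked loci with two alleles each. Suppose that $f$ is general,
and that $p_j\neq1/2$ and $\theta_j<1/2$ for all $j$. Then the IBD distribution of
affected trios at the markers determines the model and all the $\theta_j$.
\end{thm}

\noindent{\sl Proof. }
We assume that all $b_s$ are nonzero. Primes refer to a second model, with its own
recombination fractions, that has the same data. Write ${\bf 2}$ and ${\bf 4}$ for
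constant vectors.

First let $S_1,S_2,S_3$ be sets that contain each channel exactly twice. Their
count vectors satisfy $s+t+w={\bf 4}$. Every such triple occurs, since at each locus
it is a permutation of $(2,2,0)$ or $(2,1,1)$. The product $W_{S_1}W_{S_2}W_{S_3}$
vanishes unless all $u_c$ are zero. Hence
\begin{equation}\label{toric}
\langle W_{S_1}W_{S_2}W_{S_3}\rangle\,=\,\kappa\,b_sb_tb_w,\qquad
\hbox{where }\ \kappa=\prod_c\rho_c^2h_c.
\end{equation}
It follows that $\kappa'$ and all $b'_s$ are nonzero. Put
$r_s=b'_{{\bf 2}-s}/b_{{\bf 2}-s}$. Then $r_sr_tr_{{\bf 2}-s-t}$ is constant for
$s+t\leq{\bf 2}$, so $r_sr_t=r_0\,r_{s+t}$. Thus there are nonzero real numbers
$\lambda_0,\ldots,\lambda_k$ with
\begin{equation}\label{torus}
b'_s\,=\,\lambda_0\,\lambda_1^{s_1}\cdots\lambda_k^{s_k}\,b_s.
\end{equation}

Next let the paternal channel $c$ of locus $1$ lie in none of the three sets, and
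let its maternal channel lie in $S_1$ and $S_2$ only. All other channels are still
covered twice. Let $s,t,w$ now be the count vectors at the loci $2,\ldots,k$. By
(\ref{walsh}),
\begin{equation}\label{cubic}
\langle W_{S_1}W_{S_2}W_{S_3}\rangle\,=\,\frac{\kappa}{\rho_1^2h_1}\,E\,G(u_c),
\end{equation}
where
$$ G(u)\,=\,(b_{1s}+u\,b_{2s})\,(b_{1t}+u\,b_{2t})\,(b_{0w}+u\,b_{1w}). $$
For general $b$, these polynomials $G$ span all polynomials of degree at most three.
This is a Zariski open condition, so one example suffices. Let $b$ depend only on
its first two indices, with $b_{00}=b_{01}=b_{12}=b_{20}=b_{21}=1$ and all other
values zero. If the entries of $(s,t,w)$ at locus $2$ are $(2,2,0)$, $(2,1,1)$,
$(2,0,2)$ or $(1,1,2)$, then $G$ equals $1$, $u$, $u^2$ or $u^3$.

Divide (\ref{cubic}) by one of the moments (\ref{toric}), and compare the two models
using (\ref{torus}). We get
$$ \frac{E\,G(u_c)}{\rho_1^2\,h_1}\,=\,
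\frac{E\,G(\lambda_1u'_c)}{\lambda_1^2\,(\rho'_1)^2\,h'_1}, $$
and by linearity this holds for every $G$ of degree at most three. The choice $G=1$
shows that the denominators are equal. The choices $G=u$ and $G=u^3$ give
$\beta_1=\lambda_1\beta'_1=\lambda_1^3\beta'_1$. As $\beta_1\neq0$, we conclude that
$\lambda_1=\pm1$ and $\beta'_1=\lambda_1\beta_1$. Hence $h'_1=h_1$ and
$\rho'_1=\rho_1$. The same argument applies at every locus. Renaming the alleles
wherever $\lambda_j=-1$ makes $p'=p$ and $f'=\lambda_0f$. \qed

\smallskip
Theorem~\ref{trios} is false for $k=1$. There the ten configurations fall into four
classes under permutations of the siblings. This leaves three numbers for the four
unknowns $p$, $\theta$, $f_1/f_0$ and $f_2/f_0$.

\section{Loci with Many Alleles}
\label{many}

A disease gene often has many variants, each with its own effect. No fixed sibship
size can cope with all $m$, but the size that is needed grows slowly. The idea is
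that each sibling reads one binary digit of the alleles, at all loci at once.

\begin{thm}\label{alleles}
Let $m\geq3$ and $\ell=\lceil\log_2m\rceil$, and consider a general model with $m$
alleles at each of $k$ loci.
\begin{enumerate}
\item[(a)] If $n\leq\log_2m$, then infinitely many inequivalent models have the same
distributions $z^{(2)},\ldots,z^{(n)}$ as the given one.
\item[(b)] If $n\geq\ell+15$ and $k\geq\ell^2+\ell$, then only finitely many
inequivalent models have the same $z^{(n)}$ as the given one.
\item[(c)] If $n\geq4\ell+8$ and $k\geq(2\ell+3)(2\ell+2)$, then $z^{(n)}$
determines the model.
\end{enumerate}
\end{thm}

\noindent{\sl Proof of (a). }
By (\ref{count}) we have $d_{i+1}\geq2d_i$, so
$d_2+\cdots+d_n\leq d_{n+1}\leq\binom{m+1}{2}$. The data thus have at most
$\binom{m+1}{2}^k$ coordinates. Up to scaling, the models form a family of the
larger dimension $\binom{m+1}{2}^k-1+k(m-1)$. So the fiber through a general model
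has positive dimension, while its equivalence class is finite up to scaling. \qed

\smallskip
\noindent{\sl Proof of (b). }
Consider the polynomial map that sends $(\mu,f)$ to its moments $\langle P\rangle$ of
degree $n$. Models with the same $z^{(n)}$ can be rescaled to have the same moments.
By the theorem on the dimension of fibers, it suffices to find one point at which
the differential of this map is injective.

Call the alleles $0,1,\ldots,m-1$, and write them with $\ell$ binary digits. Let $A$
consist of the first $\ell$ loci and $B$ of the others. As $|B|\geq\ell^2$, there is
a map $\pi$ from the subsets of $B$ onto $\{0,\ldots,m-1\}^\ell$. Set $f(g)=1$ if all
alleles of $g$ are zero, and $f(g)=8$ if none is zero. For all other genotypes set
$f(g)=2+2\varphi(g)$, where $\varphi(g)\in\{0,1\}$ is defined as follows.
\begin{enumerate}
\item[(i)] Suppose that both alleles at one locus $i\in A$ are nonzero, and all other
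alleles in $A$ are zero. Then $\varphi(g)$ is the product of the $i$-th digits of the
nonzero alleles in $B$. The empty product is $1$.
\item[(ii)] Suppose that each locus in $A$ has exactly one nonzero allele. Let $T$ be
the set of loci in $B$ that have a nonzero allele. Then $\varphi(g)=1$ if and only if
the list of nonzero alleles in $A$ is $\pi(T)$.
\item[(iii)] In all other cases $\varphi(g)=0$.
\end{enumerate}
Since $\ell\geq2$, the genotypes in (i) and (ii) have both zero and nonzero alleles.
At locus $j$ we give each nonzero allele the frequency $\varepsilon_j/(m-1)$, where
$\varepsilon_j>0$ is small.

Call $\omega=(x,y)$ \emph{good} if $x_c=0$ and $y_c\neq0$ for all $c$. Every ratio
$X_\sigma/X_\emptyset$ is one of $2^{-3},\ldots,2^3$, and $\omega$ is good exactly when
$X_C=8X_\emptyset$. Consider the forms
$$ \Pi=\prod_{e=-3}^{2}(X_C-2^eX_\emptyset)\qquad\hbox{and}\qquad
\Gamma_\sigma=\prod_{e=-3}^{3}(X_\sigma-2^eX_\emptyset). $$
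The first is nonzero exactly at the good types. The second vanishes at all types.

Fix a good type $\omega^*=(0,y^*)$. At any good type, the child $\sigma$ has nonzero
alleles exactly in the channels of $\sigma$. For $\sigma\neq\emptyset,C$, its value of
$\varphi$ is the linear form $X_\sigma/2-X_\emptyset$. By (i), every squarefree monomial
in the $i$-th digits of the alleles $y_c$ at the loci in $B$ is such a value. So
every function of these digits is given by a linear form. In particular, for
$i=1,\ldots,\ell$ there is a linear form $L_i$ which, at good types, is the indicator
that $y$ and $y^*$ have the same $i$-th digits throughout $B$.

Now let $\sigma$ consist of the paternal channels of $A\cup T$, where $\pi(T)$ lists
the paternal alleles of $y^*$ in $A$. By (ii) we get a linear form $L_{\ell+1}$ which,
at good types, is the indicator that $y$ and $y^*$ agree in the paternal channels of
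$A$. Define $L_{\ell+2}$ likewise for the maternal channels. The form
$$ Q\,=\,\Pi\,L_1L_2\cdots L_{\ell+2} $$
has degree $\ell+8$. It is nonzero at $\omega^*$ and zero at every other parental type.

Let $(\dot\mu,\dot f)$ be in the kernel of the differential. Apply it to the moment of
$Q\,\Gamma_\sigma X_\emptyset^{\,n-\ell-15}$. Since $\Gamma_\sigma$ vanishes at all
types, only the derivative of $\Gamma_\sigma$ contributes. Because of the factor $Q$,
it contributes only at $\omega^*$. Exactly one linear factor of $\Gamma_\sigma$
vanishes there, so
$$ \dot X_\sigma(\omega^*)/X_\sigma(\omega^*)\,=\,
\dot X_\emptyset(\omega^*)/X_\emptyset(\omega^*). $$
The right side is the value $\lambda$ of $\dot f/f$ at the zero genotype. Every
genotype belongs to some child of some good type. Hence $\dot f=\lambda f$.

The derivative of any moment of degree $n$ is now
$\sum_\omega(\dot\mu(\omega)+n\lambda\mu(\omega))P(X(\omega))$. Taking
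$P=Q\,X_\emptyset^{\,n-\ell-8}$, we see that $\dot\mu(\omega^*)/\mu(\omega^*)$ is the
same for all good types. Varying one allele $y^*_c$ shows that $\dot\mu_j(a)$ is the
same for all $a\neq0$. So our tangent vector is a combination of the scaling of $f$
and the $k$ directions $\partial/\partial\varepsilon_j$.

Finally, put $P_0=X_\emptyset^n$ and $P_j=(X_{\{c\}}-X_\emptyset)^2X_\emptyset^{n-2}$,
where $c$ is a channel of locus $j$. Consider the Jacobian of
$\langle P_0\rangle,\ldots,\langle P_k\rangle$ in these $k+1$ directions. For $j\geq1$,
the polynomial $\langle P_j\rangle$ is divisible by $\varepsilon_j$, and its linear
term is a positive multiple of $\varepsilon_j$. At $\varepsilon=0$ the Jacobian is
therefore triangular with nonzero diagonal. It remains invertible for small
$\varepsilon$, so the tangent vector is zero. \qed

\smallskip
For part (c) we isolate more parental types. Let $H$ be the set of
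\emph{heterozygous} types, those with $x_c\neq y_c$ for all $c$.

\begin{lem}\label{separate}
Let $r=2\ell+3$ and $k\geq r(r-1)$. For general $f$, the vectors $X(\omega)$ with
$\omega\in H$ impose independent conditions on forms of degree $r$.
\end{lem}

\noindent{\sl Proof. }
The condition is Zariski open, so one real-valued $f$ suffices. We take
$$ f(x)\,=\,\sum_{t=1}^r\,\prod_{c\in C}e_{t,c}(x_c), $$
where the function $e_{t,c}$ depends only on $t$ and on the locus of $c$. Fix
$\omega^*=(x^*,y^*)\in H$. Given a pair of coefficients $(\alpha_{t,c},\alpha'_{t,c})$
for each channel, define
$$ L_t\,=\,\sum_{\sigma\subseteq C}\ \prod_{c\notin\sigma}\alpha_{t,c}\,
\prod_{c\in\sigma}\alpha'_{t,c}\cdot X_\sigma\,=\,
\sum_{t'=1}^r\,\prod_{c\in C}\bigl(\alpha_{t,c}\,e_{t',c}(x_c)+
\alpha'_{t,c}\,e_{t',c}(y_c)\bigr). $$
The coefficients will depend on $\omega^*$, but the functions $e_{t,c}$ will not.

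Identify the alleles with distinct elements of the field with $2^\ell$ elements. We
use the Sidon set familiar from BCH codes: for $a\neq a'$, the sums $a+a'$ and
$a^3+a'^3$ determine $aa'$, and hence the set $\{a,a'\}$. At each locus, every index
$t$ receives one of the following roles, which specifies its function $e$ and its
coefficients in both channels.
\begin{enumerate}
\item[(1)] The function $e(a)$ is $-1$ raised to one of the $2\ell$ binary
coordinates of $(a,a^3)$. The coefficients are $(e(x^*_c),e(y^*_c))$.
\item[(2)] The function $e$ is positive and injective. The coefficients are
$(e(x^*_c),-e(y^*_c))$.
\item[(3)] The function $e$ is injective. The coefficients are $(1,-1)$.
\item[(4)] The function $e$ is the constant $1$. The coefficients are $(1,0)$.
\end{enumerate}
Reserve one locus for each ordered pair $t\neq t'$. At that locus give $t$ role (3)
and $t'$ role (4). At an unreserved locus give role (4) to any two indices. At every
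locus, give the remaining $2\ell+1$ indices the $2\ell$ versions of role (1), and
role (2).

The locus reserved for $(t,t')$ kills the summand $t'$ in $L_t$. Hence $L_1\cdots L_r$
is the product, over all $t$ and $c$, of the factors
$\alpha_{t,c}\,e_{t,c}(x_c)+\alpha'_{t,c}\,e_{t,c}(y_c)$. All of them are nonzero at
$\omega^*$. Suppose that all are nonzero at $\omega$. Role (1) gives
$e(x_c)e(y_c)=e(x^*_c)e(y^*_c)$ for all $2\ell$ coordinates, so
$\{x_c,y_c\}=\{x^*_c,y^*_c\}$. Role (2) excludes $(x_c,y_c)=(y^*_c,x^*_c)$. Thus
$\omega=\omega^*$. \qed

\smallskip
\noindent{\sl Proof of Theorem~\ref{alleles}(c). }
The form $D_C=\sum_\sigma(-1)^{|\sigma|}X_\sigma$ vanishes outside $H$ in every model.
For general $f$ it vanishes nowhere on $H$, as we see from $f=\prod_ce(x_c)$ with $e$
injective. We also assume that $f$ is positive, that it satisfies
Lemma~\ref{separate}, and that the ratios $f(g)/f(\tilde g)$ with $g\neq\tilde g$ are
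pairwise distinct. Let $(\mu',f')$ have the same $z^{(n)}$, scaled to have the same
moments of degree $n$.

We begin with Sylvester's catalecticant method \cite{ik}. On forms $P_1$ of degree $r$
and $P_2$ of degree $n-1-r\geq r+1$, consider the pairing
\begin{equation}\label{pairing}
\langle D_CP_1P_2\rangle\,=\,\sum_{\omega\in H}\mu(\omega)\,D_C(X(\omega))\,
P_1(X(\omega))\,P_2(X(\omega)).
\end{equation}
It has rank $|H|$ by Lemma~\ref{separate}. The second model writes the same pairing
as a sum of $|H|$ terms. So its weights are nonzero too, and its vectors
$X'(\omega)$ are also independent in degree $r$. In either model, the right kernel
consists of the forms of degree $n-1-r$ that vanish at the $|H|$ points.

These forms have no further common zero $v$ in projective space. Indeed, take the
forms of degree $r$ that isolate the $|H|$ points, and multiply them by a power of a
linear form that vanishes at $v$ but at none of the points. Subtracting a suitable
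combination of the products from any form that is nonzero at $v$ gives an element of
the kernel that is nonzero at $v$. The two sets of points therefore coincide. So
there is a permutation $\phi$ of $H$ such that $X'(\omega)$ is a nonzero multiple of
$X(\phi\omega)$.

It remains to see that $\phi$ comes from renaming alleles. An \emph{edge at locus $j$}
is an ordered pair $(g,\tilde g)$ of genotypes that differ by the change of one
allele at locus $j$. Each edge is realized by two children $\sigma,\tilde\sigma$ of
some $\omega\in H$ whose inheritance vectors differ in one channel. The children
$\sigma,\tilde\sigma$ of $\phi\omega$ form an edge at the same locus, and its ratio of
values of $f$ is $f'(g)/f'(\tilde g)$. Since the ratios of $f$ are distinct, this
image edge depends only on $(g,\tilde g)$.

Two edges that start at $g$ and belong to different loci can be realized with the
same $\omega$ and $\sigma$. So their images start at the same genotype. As $k\geq2$,
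the images of all edges starting at $g$ start at one genotype $\Psi(g)$. The map
$\Psi$ is onto because $\phi$ is, and hence it is bijective. The edges connect all
genotypes, so $f'=\lambda\,f\circ\Psi$ for a constant $\lambda$.

The map $\Psi$ sends edges at locus $j$ to edges at locus $j$. It therefore acts on
each locus separately, by an automorphism of the graph of one-locus genotypes. In
that graph homozygotes have $m-1$ neighbors and heterozygotes have $2m-2$. Moreover,
$aa'$ is the only common neighbor of $aa$ and $a'a'$. So each automorphism is induced
by a permutation of the alleles.

After renaming alleles we thus have $f'=\lambda f$. Now (\ref{pairing}) and
Lemma~\ref{separate} give $\lambda^n\mu'(\omega)=\mu(\omega)$ for all $\omega\in H$.
Change $x_c$ from $a$ to $a'$, keeping $y_c$ equal to a third allele. This shows that
$\mu'_c(a)/\mu'_c(a')=\mu_c(a)/\mu_c(a')$. Hence $\mu'=\mu$. \qed

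\section{Estimation and Statistical Perspectives}
\label{stat}

In practice the coordinates $z^{(n)}$ are estimated from a sample. The identities in
Lemma~\ref{identities} also tell us how accurately the model can then be recovered.
Fix $0<\delta<1/4$. Let $\mathcal{M}$ be the set of two-allele models on $k$ unlinked
loci with $\delta\leq p_j\leq1/2-\delta$ and $\langle X_\emptyset\rangle=1$. Suppose
that we observe the IBD configurations of $N$ independent affected sibships of each
size $2,\ldots,n$. The \emph{minimax risk} for the table of relative risks is
$$ R_{n}(N)\,=\,\inf_{\hat f}\ \sup_{(p,f)\in\mathcal{M}}\
E\,\max_g|\hat f(g)-f(g)|. $$

\begin{thm}\label{rate}
For all $k\geq2$, $n\geq4$ and $N\geq1$ we have
$$ M_0\,N^{-1/8}\,\leq\,R_n(N)\,\leq\,M^k\,N^{-1/8}, $$
where $M$ depends only on $\delta$, and $M_0>0$ depends only on $\delta$ and $n$.
\end{thm}

\noindent{\sl Proof. }
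We write $\lesssim$ for an inequality up to a factor $M^k$ of the kind in the
statement. Take two models in $\mathcal{M}$, and let $\tau\leq1$ be the largest
difference between their coordinates for sizes two, three and four. We claim that
\begin{equation}\label{holder}
\max_g|f(g)-f'(g)|\,\lesssim\,\tau^{1/4}.
\end{equation}
We have $f\leq\delta^{-2k}$. The quantities $|a_S|$, $I_S$, $|t_S|$, $|\xi_S|$ and
$\gamma_S^{\pm1}$ are all $\lesssim1$, and so are $1/z_{null}$ and the normalizing
constants for these three sizes. The moments in (\ref{normalize}) are at least one.
By Proposition~\ref{moments}, corresponding moments of monomials of degree two, three
or four therefore differ by $\lesssim\tau$.

From (\ref{two}) we get $|I_S-I'_S|\lesssim\tau$ and $|a_S^2-a_S'^2|\lesssim\tau$.
From (\ref{three}) and (\ref{fourth}) we then get
$$ I_T\,|t_T-t'_T|\,\lesssim\,\tau\qquad\hbox{and}\qquad
I_c^2\,|p_c-p'_c|\,\lesssim\,\tau. $$
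Here we used that the derivative of $1/(pq)$ is bounded away from zero on
$[\delta,1/2-\delta]$. Since $a_S^2\leq I_T$ for $T\subseteq S$, formula
(\ref{moebius}) gives $a_S^2\,|\gamma_Sa_S-\gamma'_Sa'_S|\lesssim\tau$. If $a_S$ and
$a'_S$ have opposite signs, it follows that $|a_S|^3\lesssim\tau$, and by symmetry
$|a'_S|^3\lesssim\tau$. Otherwise $|a_S-a'_S|^2\leq|a_S^2-a_S'^2|\lesssim\tau$. In
both cases $|a_S-a'_S|\lesssim\tau^{1/3}$. For $c\in S$ we also have
$a_S^4\,|p_c-p'_c|^4\leq I_c^2\,|p_c-p'_c|\lesssim\tau$. Hence
$$ \max_g|f(g)-f'(g)|\,\lesssim\,\sum_S\Bigl(|a_S-a'_S|+
|a_S|\sum_{c\in S}|p_c-p'_c|\Bigr)\,\lesssim\,\tau^{1/4}. $$
This proves (\ref{holder}). As estimator, choose a model in the compact set
$\mathcal{M}$ whose coordinates for sizes two, three and four are closest to the
empirical ones in the maximum norm. Its distance $\tau$ from the truth has mean at
most $6N^{-1/2}$. The upper bound follows from (\ref{holder}) and Jensen's inequality.

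For the lower bound take the model (\ref{example}) with
$(p_1,p_2)=(\delta,1/2-\delta)$, and again with these two frequencies exchanged.
In terms of the numbers $i_j$ of copies of allele $1$,
$$ A_1A_2\,=\,(i_1-2p_1)(i_2-2p_2)/\sqrt{p_1q_1p_2q_2}. $$
So the two tables differ at $(i_1,i_2)=(1,0)$ by a fixed nonzero multiple of
$\varepsilon$. Expand a moment of degree at most $n$ in powers of $\varepsilon$. The
terms of order at most three involve at most three siblings. They agree in the two
models, by the proof of Proposition~\ref{sharp}(b). Thus the likelihood ratio for one
family is $1+O(\varepsilon^4)$, and its Kullback-Leibler divergence is
$O(\varepsilon^8)$. Let $\varepsilon$ be a small constant times $N^{-1/8}$. By
Pinsker's inequality, the two laws of the sample are then at total variation distance
at most $1/2$. Le Cam's two-point argument \cite[Chapter 2]{tsybakov} shows that every
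estimator has risk at least a constant times $\varepsilon$ under one of the two
models. \qed

\smallskip
For fixed $\delta$ and fixed accuracy, the sample size is therefore polynomial in the
number $3^k$ of unknown penetrances. The dependence on the accuracy is poor, and no
fixed larger sibship size improves the exponent. The hard case is a weak interaction
between genes that have no marginal effect. If instead $a_C\neq0$, then all
denominators in (\ref{freq}) and (\ref{coeff}) are nonzero, and substituting the
empirical coordinates gives the usual rate $N^{-1/2}$. The link between the degree of
the moments needed and the rate is familiar from orbit recovery \cite{bandeira}. In
that language, pairs give the power spectrum of $f$, and trios give an analogue of
its bispectrum.

Several questions remain. We have not shown that $\log_2m+O(1)$ siblings give
uniqueness in Theorem~\ref{alleles}, and we have not found the best additive constant
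in part (b). The count (\ref{count}) suggests that the exact condition for large $k$
is $m<2^{n-1}$. Our proofs also rely on the independence of the parental alleles, and
on the absence of further risk factors shared within families. It would be useful to
know what survives without these assumptions. They can at least be confronted with
data. Substituting (\ref{freq}) and (\ref{coeff}) into Proposition~\ref{moments} gives
algebraic relations among $z^{(2)}$, $z^{(3)}$ and $z^{(4)}$ in which no unknown
penetrance or frequency appears.

\end{document}
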